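# The Girth Threshold for Gibbs Sampling of the Ising Model on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mossel and Sly studied the ferromagnetic Ising model on $n$-vertex graphs in which every ball of radius $a\log n$ has tree excess at most $b\log n$, and every path of that length has degree sum at most $c\log n$. For external fields of size $O(n)$, they proved that Gibbs sampling mixes in polynomial time when $\tanh\beta<e^{-1/a}\cdot\frac{a}{c-a}$. We ask how far this condition can be weakened.

Let $\xi=1/\log\coth\beta$. For every $\Delta\ge3$ and $0<g<2\xi-4/\log(\Delta-1)$, we construct graphs of maximum degree $\Delta$ and girth at least $g\log n$ on which the mixing time is at least $\exp(\Omega(\sqrt{n/\log n}))$. For graphs of this degree and girth, and rational $\tanh\beta$, sampling the ferromagnet with external fields is #BIS-hard and sampling the zero-field antiferromagnet is NP-hard. When $g>2\xi$, mixing is polynomial for every fixed $\Delta$. So if the degree bound may be any constant, the girth threshold is $2\xi\log n$. Regular examples reaching this threshold would have to approach the Moore bound for girth, and no such graphs are known.

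We also show that the product in the condition of Mossel and Sly can be replaced by the maximum of its two factors. The first factor is the exact threshold in the limit $c\to\infty$, for all $a$ and $b$. For small $a$, the second is exact as $c/a$ decreases to an integer $k\ge3$.

## 1 Introduction

Proofs of rapid mixing on sparse graphs often compare the neighborhood of a vertex with a tree. Two quantities enter the comparison: the rate at which the tree branches, and the radius up to which the graph resembles it. For the Ising model the role of the first is well understood. Gibbs sampling is fast on all graphs of maximum degree $\Delta$ when $(\Delta-1)\tanh\beta<1$ [18], and slow on some of them when $(\Delta-1)\tanh\beta>1$ [5, 8]. This paper concerns the second.

Suppose the ball of radius $R$ around a vertex is a tree. Each boundary spin then has influence at most $(\tanh\beta)^R$ on the center, and there are at most $n$ such spins. So the boundary is irrelevant once $n(\tanh\beta)^R$ is small, whatever the degrees. This estimate looks wasteful, since it is tight only if a ball stays a tree until it holds $n^{1-o(1)}$ vertices. Whether all balls of a regular graph of fixed degree at least three can do so is the old problem of attaining the Moore bound for girth.

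We show that the estimate nevertheless gives the true threshold for bounded degree graphs. Below it Gibbs sampling can be slow, and under standard complexity assumptions so is every other sampler. This limits any improvement of the theorem of Mossel and Sly [17] on tree-like graphs that are sparse on average. We also strengthen their theorem so that it reaches the limit.

The rest of this section gives the definitions, the results, the related work and an outline of the argument. The proofs are in Section 2. Logarithms are natural, and implied constants may depend on every fixed parameter.

### 1.1 The Ising Model

**Definition 1.1.** An Ising model on $G=(V,E)$ is a distribution on $\{\pm1\}^V$ of the form
$$P(\sigma)\propto\exp\Big(\sum_{uv\in E}\beta_{uv}\sigma(u)\sigma(v)+\sum_v h_v\sigma(v)\Big).$$
It is *$\beta$-admissible* if $0\le\beta_{uv}\le\beta$ and $|h_v|\le100\beta n$ throughout, where $n=|V|$. It is *homogeneous* if $\beta_{uv}\equiv\beta$ and $h\equiv0$. The *antiferromagnet* has $\beta_{uv}\equiv-\beta$ and $h\equiv0$.

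The bound on the fields is the one used in [17]. For $\beta>0$ we write
$$\theta=\tanh\beta,\qquad \xi=\frac1{\log(1/\theta)}.$$
Thus $\xi$ is the correlation length of the homogeneous model on a path.

### 1.2 Gibbs Sampling

A step of the Gibbs sampler picks a uniform vertex and redraws its spin from $P$, conditioned on all other spins. The mixing time $\tau_{mix}$ is the number of steps needed to come within total variation distance $1/(2e)$ of $P$ from every start.

In the continuous time version each vertex is updated at rate one. Let $\tau$ be its relaxation time and let $P_{\min}=\min_\sigma P(\sigma)$. At time $T$ this chain is within $P_{\min}^{-1/2}e^{-T/\tau}$ of $P$. Moreover $n\tau-1\le\tau_{mix}=O(n\tau\log(1/P_{\min}))$. See [15] for these facts.

**Proposition 1.2** ([17, Proposition 2.4 and its proof]). Let $0\le\beta_{uv}\le\beta$, with arbitrary fields. Deleting an edge changes $\tau$ by a factor of at most $e^{4\beta}$. If $G$ consists of a rooted spanning tree and $t$ further edges, and every tree path from the root has degree sum at most $m$, then $\tau\le e^{4\beta(m+t)}$.

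#### 1.2.1 Monotone Coupling

When all $\beta_{uv}\ge0$, the chains from all starting states can be coupled so that the coordinatewise order is preserved. They have all met once the chains $X^+$ and $X^-$, started from the two constant configurations, have met.

We also use the censoring inequality of Peres and Winkler [20]. Omitting some of the updates in a given sequence makes the law of $X^+$ stochastically larger, and the law of $X^-$ stochastically smaller.

### 1.3 Tree-Like Graphs that are Sparse on Average

Let $B(v,R)$ be the subgraph induced by the vertices within distance $R$ of $v$. Let $S(v,R)$ be the set of vertices at distance exactly $R$. The *tree excess* of a connected graph is $|E|-|V|+1$.

**Definition 1.3.** Following [17], let $t(v,R)$ be the tree excess of $B(v,R)$. Let $m(v,R)$ be the largest sum of degrees, taken in $G$, along a self-avoiding path from $v$ with at most $R$ edges. For $a>0$, $b\ge0$ and $c>2a$, let $\mathcal G_n(a,b,c)$ be the set of $n$-vertex graphs such that, with $R=\lfloor a\log n\rfloor$,
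$$t(v,R)\le b\log n\quad\text{and}\quad m(v,R)\le c\log n\qquad\text{for all }v.$$
Let $\theta^*(a,b,c)$ be the supremum of the values $\tanh\beta$ for which one polynomial in $n$ bounds $\tau_{mix}$ for all $\beta$-admissible models on these graphs.

In this notation, Theorem 1.6 of [17] states that
$$\theta^*(a,b,c)\ \ge\ e^{-1/a}\cdot\frac a{c-a}.\tag{1}$$

Our examples lie in a smaller class. Let $\mathcal H_n(a,c,d)$ consist of the graphs in $\mathcal G_n(a,0,c)$ with maximum degree at most $d+1$ and girth greater than $2a\log n+1$.

### 1.4 Our Results

For an integer $d\ge2$ put
$$c_d(a)=\min\Big\{(d+1)a,\ 2a+\frac{2(d-1)}{\log d}\Big\}.$$
Our main result is the following lower bound.

**Theorem 1.4.** Let $d\ge2$, $a>0$ and $c>c_d(a)$, and suppose that
$$\xi>a+\frac2{\log d}.\tag{2}$$
Then for every large $n$ there is a graph in $\mathcal H_n(a,c,d)$ on which the homogeneous model has $\tau_{mix}\ge\exp(\Omega(\sqrt{n/\log n}))$.

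The obstruction applies to other algorithms too. An *efficient sampler* is a randomized algorithm that runs in time polynomial in $n$ and $1/\varepsilon$, and whose output is within total variation distance $\varepsilon$ of $P$. Recall that #BIS is the problem of counting independent sets in a bipartite graph.

**Theorem 1.5.** Assume the hypotheses of Theorem 1.4, and let $\theta$ be rational. Consider the graphs in $\bigcup_n\mathcal H_n(a,c,d)$.

1. An efficient sampler on these graphs for the models with $\beta_{uv}\equiv\beta$ and $|h_v|\le\beta$ would give an FPRAS for #BIS.
2. An efficient sampler on these graphs for the antiferromagnet would imply NP = RP.

In the other direction, either factor in (1) is sufficient by itself.

**Theorem 1.6.** Let $a>0$, $b\ge0$ and $c>2a$, and suppose that
$$\tanh\beta<\max\Big\{e^{-1/a},\ \frac a{c-a}\Big\}.$$
Then every $\beta$-admissible model on a graph in $\mathcal G_n(a,b,c)$ has $\tau_{mix}=O(n^{4+4\beta(b+c)}\log n)$.

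Theorems 1.4 and 1.6 give the following two corollaries.

**Corollary 1.7.** For all $a>0$, $b\ge0$, $d\ge2$ and $c>c_d(a)$,
$$\exp\Big(-\frac1a\Big)\le\theta^*(a,b,c)\le\exp\Big(-\frac1{a+2/\log d}\Big).$$
In particular $\theta^*(a,b,c)\to e^{-1/a}$ as $c\to\infty$.

In the same limit, the right side of (1) tends to zero.

**Corollary 1.8.** Fix $\beta>0$, $g>0$ and $\Delta\ge3$. Consider the $n$-vertex graphs of maximum degree at most $\Delta$ and girth at least $g\log n$.

- If $g>2\xi$, then all $\beta$-admissible models on these graphs mix in polynomial time.
- If $g<2\xi-4/\log(\Delta-1)$, then for every large $n$ the homogeneous model on one of them has $\tau_{mix}\ge\exp(\Omega(\sqrt{n/\log n}))$.

For the first part take $\xi<a<g/2$, $b=0$ and $c>\Delta a$ in Theorem 1.6. For the second take $a=g/2$ and $d=\Delta-1$ in Theorem 1.4.

So at every temperature, $2\xi$ is the threshold for the girth constant that forces polynomial mixing for all degree bounds. Even for $\Delta=3$ the two bounds differ by less than $6$, while $2\xi\sim e^{2\beta}$ as $\beta\to\infty$.

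**Remark 1.9.** The antiferromagnet can also be sampled efficiently when $g>2\xi$. Take $\xi<a<g/2$. Weitz's tree of self-avoiding walks [25], cut at depth $kR$, has at most $n^k$ vertices. The algorithm of [17, Theorem 1.13] therefore runs in time $n^{k+O(1)}$ with error at most $n(n\theta^R)^k$. Its analysis applies to either sign of the interaction, because flipping the spins on alternate levels of a tree reverses that sign.

### 1.5 Related Work and Open Problems

The closest work is [17] and its sequel [18]. The sequel found the exact threshold in terms of the maximum degree, and for $G(n,d/n)$. Its Theorem 3, combined with Proposition 1.2, already yields the case $b=0$ of Theorem 1.6, and hence the first part of Corollary 1.8. What is new in Theorem 1.6 is that a tree excess of $b\log n$ costs nothing in temperature, although it can multiply the number of paths by a power of $n$.

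Later sufficient conditions use the growth rate of self-avoiding walks. See [22] for deterministic algorithms, [7] for Gibbs sampling, and [21] for the critical model on $G(n,d/n)$.

The standard slow examples are random regular graphs. They show that the second term in Theorem 1.6 is sharp at integer values of $c/a$, in the following sense. We include this routine consequence of known results for comparison.

**Proposition 1.10.** Let $k\ge3$ be an integer, $a<1/(2\log(k-1))$ and $c>ka$. Then $\theta^*(a,b,c)\le1/(k-1)$ for all $b\ge0$. Hence $\theta^*(a,b,c)\to1/(k-1)$ as $c\downarrow ka$.

**Proof.** Let $(k-1)\theta>1$. With high probability, the homogeneous model on a random $k$-regular graph has $\tau_{mix}=e^{\Omega(n)}$ [5, 8], and so $\tau=e^{\Omega(n)}$. The expected number of cycles of length at most $2a\log n+1$ is $O((k-1)^{2a\log n})=n^{1-\Omega(1)}$. Delete one edge from each. The resulting graph lies in $\mathcal G_n(a,0,c)$, and by Proposition 1.2 it still has $\tau=e^{\Omega(n)}$ with high probability. The limit follows from Theorem 1.6. ∎

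By [18], a $k$-regular family can be slow only if $1/\log(k-1)\le\xi$. A slow family of girth $\gamma\log_{k-1}n$ therefore has girth at most $\gamma\xi\log n$. The deletion argument above approaches $\gamma=1$. The graphs of Lubotzky, Phillips and Sarnak [16] have $\gamma=4/3$, and recent arithmetic constructions reach $3/2$ [26]. The Moore bound is $\gamma=2$. Versions of this bound for irregular graphs appear in [2, 11].

We get around this problem by making the growth of the graph very uneven. Trees joined at their leaves, and trees with subdivided edges, were used to build other high girth examples in [1] and [14].

Without a girth condition, hardness is known. Goldberg and Jerrum [9] proved #BIS-hardness for the ferromagnet with fields. Sly [23], Sly and Sun [24] and Cai et al. [4] treated two-spin systems of bounded degree. Our reduction follows Sly's scheme, in which a gadget has two phases and appended trees supply nearly independent terminals. The new ingredient is a gadget of nearly optimal girth. Fields matter in Theorem 1.5(1), since the zero-field ferromagnet has an FPRAS on all graphs [12].

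Several questions remain open. We do not determine the girth threshold for a fixed $\Delta$, or the value of $\theta^*(a,b,c)$ for a fixed $c$. In particular, we do not know whether $\theta^*(a,b,c)=e^{-1/a}$ for some finite $c$. Nor do we know whether the mixing time can be $e^{\Omega(n)}$ for every $g<2\xi$.

### 1.6 Proof Technique

The argument has the following steps.

- We start from the complete bipartite graph $K_{q,q}$, which attains the Moore bound for girth four. We replace its vertices by $d$-ary trees and its edges by paths of logarithmic length. The trees supply the branching and the paths supply the girth. The term $2/\log d$ in (2) is the cost of crossing a tree.
- We show that percolation with parameter $\theta$ connects most of the roots, except with exponentially small probability. The random cluster representation turns this into a bottleneck between two phases.
- For hardness we attach further trees that read the phase. Their lower levels average many weak signals. Their upper levels drive the average to a fixed point of the tree recursion.
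- For the upper bound we split each ball into a core, which contains the cycles, and pendant trees. A core with $O(\log n)$ tree excess is too thin to carry influence over a logarithmic distance, at any temperature. So we cut the core near the center and follow only the pendant trees to the full radius. We then apply the censoring argument of [18] to this region.

## 2 Proofs

### 2.1 Graphs Made of Hubs and Wires

In Sections 2.1–2.4 we assume the hypotheses of Theorem 1.4. By (2) we have $d\theta^2>1$, and we can fix $\alpha>a$ and $\delta>0$ such that
$$5\delta\le1-\frac{\alpha+2/\log d}{\xi}.$$
For a large integer $L$, put $q=d^L$ and $\ell=\lceil\alpha\log q\rceil$. Then
$$q\,\theta^{\ell+2L}\ge\theta q^{5\delta}.\tag{3}$$

**Definition 2.1.** Take $2q$ complete $d$-ary trees of depth $L$: the *left* trees $U_1,\dots,U_q$ and the *right* trees $W_1,\dots,W_q$. Label the leaves of each tree bijectively by $1,\dots,q$, uniformly at random and independently for different trees. For every pair $(i,j)$, join leaf $j$ of $U_i$ to leaf $i$ of $W_j$ by a new path with $\ell$ edges. Call the resulting graph $\Gamma$.

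The graph $\Gamma$ has maximum degree $d+1$ and $\Theta(q^2\log q)$ vertices. The next lemma covers both $\Gamma$ and the graphs used in the reduction.

**Lemma 2.2.** Start from a simple bipartite graph. Replace each vertex by a tree of diameter at most $2L$, called a *hub*. Replace each edge by a new path of at least $\ell$ edges between the corresponding hubs, called a *wire*. Suppose the resulting graph $G$ has maximum degree at most $d+1$ and has $n$ vertices, where $q^2\le n\le q^{1+\alpha/a}$. If $L$ is large, then $G\in\mathcal H_n(a,c,d)$.

**Proof.** A cycle of $G$ projects to a nonempty closed trail in the bipartite graph, so it contains at least four wires. Also
$$2a\log n+1\le2(a+\alpha)\log q+1<4\ell.$$
This gives the girth condition, and hence $t(v,R)=0$ for all $v$.

Since $R<2\ell$, a self-avoiding path with at most $R$ edges contains at most one whole wire. So it makes at most two visits to hubs, each of at most $2L+1$ vertices. Its other vertices have degree two. As $L\le\log n/(2\log d)$, we get
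$$m(v,R)\le2(R+1)+2(2L+1)(d-1)\le\Big(2a+\frac{2(d-1)}{\log d}\Big)\log n+2d.$$
Trivially $m(v,R)\le(d+1)(R+1)$ as well. Since $c>c_d(a)$, the lemma follows. ∎

### 2.2 Percolation and the Two Phases

Let $s$ be a divisor of $q$ with $s\ge q^{1-\delta}$. Before choosing the labels, partition the roots of the right trees into *blocks* of size $s$. Put $\kappa=1/600$.

**Lemma 2.3.** Open each edge of $\Gamma$ independently with probability $\theta$. For large $L$, with probability at least $1-e^{-2\kappa s}$ over the labels and the percolation, a single open cluster contains at least two thirds of every block.

**Proof.** Inside one tree, the cluster of the root is a Galton–Watson process with offspring law $\mathrm{Bin}(d,\theta)$. Since $\theta>d^{-1/2}$, the value of the offspring generating function at $1/4$ is
$$\Big(1-\frac{3\theta}4\Big)^d<\Big(1-\frac3{4\sqrt d}\Big)^d<\frac14.$$
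Indeed, the middle expression is below $0.23$ for $d=2,3$ and at most $e^{-3/2}$ for $d\ge4$. So the process survives with probability greater than $3/4$. On survival, the size of generation $L$ divided by $(d\theta)^L$ almost surely has a positive limit [3].

Put $\rho=\theta^L/L$. Call a tree, and its root, *good* if the root is connected inside the tree to at least $\rho q=(d\theta)^L/L$ leaves. For large $L$, the trees are good independently with probability at least $3/4$. By Hoeffding's inequality, the following event fails with probability at most $(q+1)e^{-s/200}$.

**(A)** At least $0.7q$ left roots are good, and at least $0.7s$ roots in each block are good.

Now condition on the percolation inside the trees, but not on the labels. For a tree $T$, let $A(T)$ be the set of labels of the leaves connected to its root inside $T$. These sets are independent, and each is uniform among the sets of its size. Say that $U_i$ and $W_j$ are *joined* if $j\in A(U_i)$, $i\in A(W_j)$, and the wire between them is open. The roots of joined trees lie in the same cluster.

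Fix a family $\mathcal A$ of good left trees and a family $\mathcal B$ of good right trees. We claim that
$$\Pr(\text{no tree of }\mathcal A\text{ is joined to a tree of }\mathcal B)\le(1-\rho^2\theta^\ell)^{|\mathcal A||\mathcal B|}.\tag{4}$$
Take $T\in\mathcal A\cup\mathcal B$ and fix everything except $A(T)$. The event in (4) is then either impossible or says that $A(T)$ avoids a given set $F$. The latter has probability at most $(1-\rho)^{|F|}$. This bound is the exact probability for a set that contains each label independently with probability $\rho$. So replacing the sets $A(T)$ by such sets, one at a time, cannot decrease the left side of (4). After all the replacements, pairs are joined independently with probability $\rho^2\theta^\ell$. This proves (4).

By (3), $\rho^2\theta^\ell\ge q^{4\delta-1}$ for large $L$. There are at most $4^q$ choices of $(\mathcal A,\mathcal B)$, and $s^2q^{4\delta-1}\ge q^{1+2\delta}$. So the next event fails with probability at most $4^q\exp(-10^{-4}q^{1+2\delta})\le e^{-q}$.

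**(B)** Whenever $|\mathcal A|,|\mathcal B|\ge s/100$, some tree of $\mathcal A$ is joined to a tree of $\mathcal B$.

Assume (A) and (B). Suppose that every cluster contains fewer than $s/100$ good left roots. Then the clusters can be split into two families, each containing at least $s/100$ good left roots. One of the families also contains at least $s/100$ good right roots. These are not connected to the left roots of the other family, which contradicts (B).

Hence some cluster contains at least $s/100$ good left roots. By (B), it misses fewer than $s/100$ good right roots. By (A), it therefore contains at least $0.69s$ roots of each block. Finally, $(q+1)e^{-s/200}+e^{-q}\le e^{-2\kappa s}$ for large $L$. ∎

Call the labeling *typical* if, conditionally on it, the conclusion of Lemma 2.3 fails with probability at most $e^{-\kappa s}$. By Markov's inequality, a random labeling is typical with probability at least $1-e^{-\kappa s}$. For $y\in\{\pm1\}$ define the *phase*
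$$\Omega_y=\Big\{\sigma:\ y\sum_{w\in Q}\sigma(w)\ge s/3\ \text{ for every block }Q\Big\}.$$

**Lemma 2.4.** Suppose the labeling is typical, and let $P$ be the homogeneous model on any finite graph containing $\Gamma$. Then $P(\Omega_+)=P(\Omega_-)$ and $P(\Omega_+\cup\Omega_-)\ge1-e^{-\kappa s}$.

**Proof.** The equality follows from spin-flip symmetry. For the inequality we use two standard facts [10, Chapters 1 and 3]. First, $P$ is obtained by sampling the random cluster measure with edge parameter $p=1-e^{-2\beta}$ and cluster weight $2$, and then giving each cluster an independent uniform sign. Second, this measure stochastically dominates independent percolation with parameter $p/(2-p)=\theta$.

The event of Lemma 2.3 is increasing. So under the random cluster measure it has probability at least $1-e^{-\kappa s}$. If it occurs and the cluster in question receives sign $y$, then $\sigma\in\Omega_y$. ∎

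### 2.3 Proof of the Main Result

**Proof of Theorem 1.4.** Take the largest $L$ for which $\Gamma$ has at most $n$ vertices. Let $s=q$, fix a typical labeling, and add isolated vertices to reach $n$. Then $n=\Theta(q^2\log q)$, so $q=\Theta(\sqrt{n/\log n})$. By Lemma 2.2 the graph lies in $\mathcal H_n(a,c,d)$.

Start the Gibbs sampler from $P(\cdot\mid\Omega_+)$. By Lemma 2.4 this law is pointwise at most $3P$, and hence so is the law at every later time. A step changes the sum of the spins of the right roots by at most $2$. To reach $\Omega_-$, the chain must therefore first leave $\Omega_+\cup\Omega_-$. The probability that this happens within $T$ steps is at most $3Te^{-\kappa q}$.

For $T\le e^{\kappa q}/100$, the chain is thus in $\Omega_-$ with probability at most $0.03$, while $P(\Omega_-)\ge0.49$. Hence $\tau_{mix}\ge e^{\kappa q}/100$. ∎

The same proof applies to any Markov chain with stationary law $P$ that changes fewer than $q/3$ spins per step.

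### 2.4 Hardness of Sampling

We first extend $\Gamma$ to a gadget. Put
$$J=\lceil(1-\delta)L\rceil,\qquad J'=\lfloor\delta L/2\rfloor,\qquad s=d^J.$$
Let $C_0=1/(\theta(d^2\theta^2-1))$, and fix a rational $\eta\in(0,1/2]$ with $C_0(2\eta)^2\le1/12$. Let $\ell'$ be the least integer with $(d\theta)^J\theta^{\ell'}\le\eta$. By (3),
$$(d\theta)^J\theta^\ell\ge q^{1-\delta}\theta^{L+\ell}\ge\theta q^{4\delta}.$$
So $\ell\le\ell'=O(L)$ for large $L$.

Add $M\le q^{\delta/4}$ complete $d$-ary trees of depth $J+J'$, and call their roots *terminals*. Join the leaves of these trees to distinct right roots of $\Gamma$ by wires of length $\ell'$. Do this so that the $s$ leaves below each vertex of height $J$ are wired to one block. There are enough blocks, since $Md^{J+J'}\le dq^{1-\delta/4}\le q$.

This graph is the *gadget*. Its maximum degree is $d+1$, and its terminals have degree $d$.

**Lemma 2.5.** There are constants $\mu\in(0,1)$ and $\gamma\in(0,\delta/4)$ with the following property. Let $L$ be large, let $M\le q^\gamma$, and let $P$ be the homogeneous model on the gadget. Then, uniformly over $y\in\{\pm1\}$ and $z\in\{\pm1\}^M$,
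$$P(\text{the terminals have spins }z\mid\Omega_y)=\big(1+O(Mq^{-2\gamma})\big)\prod_{i=1}^M\frac{1+\mu yz_i}2.$$

**Proof.** By symmetry we may take $y=+1$. Condition on any spins of $\Gamma$ that satisfy $\Omega_+$. The added trees are then independent. After summing out the wires, a leaf wired to the root $w$ feels the field $\sigma(w)x_0$, where $x_0=\operatorname{artanh}(\theta^{\ell'})$.

For a vertex $u$ of an added tree, let $F(u)$ be the field at $u$ obtained by summing out everything below $u$. For non-leaves,
$$F(u)=\sum_{u'\text{ child of }u}\varphi(F(u')),\qquad\varphi(x)=\operatorname{artanh}(\theta\tanh x).$$
The mean spin of a terminal $u$ is $\tanh F(u)$. We have
$$\varphi'(x)=\frac{\theta}{1+(1-\theta^2)\sinh^2x}.$$
Hence $|\varphi(x)|\le\theta|x|$ for all $x$, and $|\varphi(x)-\theta x|\le|x|^3$ for $|x|\le1$.

*The lower $J$ levels.* Put $x_i=(d\theta)^ix_0$. By the choice of $\ell'$, we have $\theta\eta\le x_J\le2\eta\le1$. A vertex $u$ of height $i\le J$ has $|F(u)|\le x_i$. Let $e_i$ be the maximum, over such $u$, of
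$$\Big|F(u)-\theta^ix_0\sum_w\sigma(w)\Big|,$$
where $w$ ranges over the roots wired to leaves below $u$. Then $e_0=0$ and $e_{i+1}\le d\theta e_i+dx_i^3$. Therefore
$$e_J\le\frac{x_J}\theta\sum_{i<J}x_i^2\le C_0x_J^3\le\frac{x_J}{12}.$$
At height $J$ the sum over $w$ is a block sum, so it is at least $d^J/3$. Thus $F(u)\ge x_J/3-x_J/12$, and so $\theta\eta/4\le F(u)\le2\eta$.

*The upper $J'$ levels.* On $[0,\infty)$, the map $\psi=d\varphi$ is increasing, bounded and strictly concave, with $\psi(0)=0$ and $\psi'(0)=d\theta>1$. So it has a unique positive fixed point $F_*$, and $\psi'(F_*)<1$. Its iterates from any positive point converge to $F_*$ geometrically.

By monotonicity, the field at a terminal lies between the $J'$-th iterates of the constants $\theta\eta/4$ and $2\eta$. It is therefore $F_*+O(q^{-2\gamma})$ for a small enough $\gamma>0$. Put $\mu=\tanh F_*$, multiply over the terminals, and average over the spins of $\Gamma$. ∎

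**Proof of Theorem 1.5.** We may take $\delta$ and $\alpha\log d$ rational, so that the gadget can be built in randomized time polynomial in $q$.

*The instances.* Let $N\ge2$ and $\varepsilon\in(0,1/2)$ be given. Put $\lambda=\theta\mu^2$, and choose an integer $k=O(N+\log(1/\varepsilon))$ such that
$$2^N\Big(\frac{1-\lambda}{1+\lambda}\Big)^k\le\varepsilon.\tag{5}$$
Let $M=2kN$. Let $q$ be the least power of $d$ above $(N/\varepsilon)^{C_1}$, where $C_1$ is a large constant. In particular $NM\le q^\gamma$.

Draw one random labeling, and take $N$ copies of the gadget, indexed by $1,\dots,N$. We will modify this graph in two ways, using each terminal at most once.

- We add edges, called *links*, between terminals of different copies.
- We put fields $\pm h$ on terminals, where $\tanh h=\theta\mu$. Note that $h<\beta$.

Every such graph satisfies the hypotheses of Lemma 2.2. Treat two linked trees as one hub, of diameter $2(J+J')+1\le2L$. Every wire joins a right tree to a hub that is not a right tree, and no two wires join the same pair of hubs. The degrees are at most $d+1$. Finally, $q^2\le n=O(Nq^2\log q)$, which is at most $q^{1+\alpha/a}$ when $C_1$ is large. So the graph lies in $\mathcal H_n(a,c,d)$ for every labeling.

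*The law of the phases.* The labeling is typical except with probability $e^{-\kappa s}\le\varepsilon$, and we assume it is. The Ising model on the modified graph is the product of the $N$ gadget measures, reweighted by a function of the terminal spins. Any two values of this function differ by a factor of at most $e^{2\beta NM}$. By Lemma 2.4, the probability that some copy is in neither phase is at most
$$Ne^{2\beta NM-\kappa s}\le\varepsilon.$$
Here we used $NM\le q^\gamma$ and $s\ge q^{1-\delta}$.

On the complementary event, let $y_u$ be the phase of copy $u$. Under the product law of Lemma 2.5, a link between copies $u$ and $v$ has expected weight $\cosh\beta\,(1+\lambda y_uy_v)$. A field $\pm h$ in copy $u$ has expected weight $\cosh h\,(1\pm\lambda y_u)$. So the law of $y=(y_1,\dots,y_N)$ is proportional to
$$\big(1+O(q^{-\gamma})\big)\prod_{\text{links}}(1+\lambda y_uy_v)\prod_{\text{fields}}(1\pm\lambda y_u).\tag{6}$$
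Rounding $h$ to within $1/q$ changes only the error term, which is at most $\varepsilon$ for large $C_1$.

*Part 1.* Counting the down-sets of a finite partial order is equivalent to #BIS under approximation-preserving reductions [6]. Take a partial order on $\{1,\dots,N\}$. For every pair $u\prec v$, add $k$ links between copies $u$ and $v$, put the field $-h$ on $k$ terminals of copy $u$, and put the field $+h$ on $k$ terminals of copy $v$. This uses at most $M$ terminals in each copy.

The pair contributes to (6) the $k$-th power of
$$(1+\lambda y_uy_v)(1-\lambda y_u)(1+\lambda y_v).$$
This equals $(1-\lambda)^3$ if $(y_u,y_v)=(+1,-1)$, and $(1+\lambda)^2(1-\lambda)$ in the other three cases. By (5), the set $\{u:y_u=-1\}$ is within total variation distance $O(\varepsilon)$ of a uniform down-set.

So an efficient sampler for the Ising model gives an efficient sampler for down-sets. The latter problem is self-reducible: once we decide whether an element belongs to the set, the remaining choices are the down-sets of a smaller order. By [13] we obtain an FPRAS.

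*Part 2.* The gadget has a level structure in which every edge joins consecutive levels. The levels run from the left roots through the left leaves, the right leaves and the right roots to the terminals. So the gadget is bipartite, with all terminals on one side. Flipping the spins on the other side turns the antiferromagnet on the gadget into the homogeneous model. The links remain antiferromagnetic, so each contributes $1-\lambda y_uy_v$ to (6).

Given a graph on $\{1,\dots,N\}$, add $k$ links for each of its edges, and no fields. By (5), the phases form a maximum cut with probability $1-O(\varepsilon)$. Take $\varepsilon$ to be a small constant. An efficient sampler then finds a maximum cut with probability at least $1/2$, so NP = RP. ∎

### 2.5 Spatial Decay in Neighborhoods with Few Cycles

We turn to Theorem 1.6. From now on the model is $\beta$-admissible.

For $\Lambda\subset V$, let $\partial\Lambda$ be the set of vertices outside $\Lambda$ with a neighbor in $\Lambda$. For $v\in\Lambda$ and $u\in\partial\Lambda$, let $I_\Lambda(v,u)$ be the largest change in $P(\sigma(v)=+1\mid\sigma_{V\setminus\Lambda})$ that can be caused by flipping the spin at $u$.

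The first lemma is a standard disagreement percolation bound, in the bond form of Newman [19].

**Lemma 2.6.** Let $p=1-e^{-2\beta}$. Then $I_\Lambda(v,u)$ is at most the probability that $u$ and $v$ are connected in independent bond percolation with parameter $p$ on the subgraph induced by $\Lambda\cup\{u\}$.

**Proof.** Absorb the other boundary spins into the fields. Given the spins, open each edge $e$ whose endpoints agree with probability $1-e^{-2\beta_e}$, and close all other edges. This gives two joint laws of spins and edges, one for each value of $\sigma(u)$. In both, an edge is open with conditional probability at most $p$, given the states of any other edges.

Explore the cluster $C$ of $u$ in the independent percolation, one edge at a time. As each edge is examined, sample its state in the two joint laws from their conditional distributions. We can do this so that an edge closed in the independent percolation is closed in both.

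When the exploration ends, all edges leaving $C$ are closed in both laws. The spins in $\Lambda\setminus C$ then have the same conditional law in both, namely the Ising model on $\Lambda\setminus C$ with the given fields. So the two spins at $v$ can be made equal whenever $v\notin C$. ∎

**Lemma 2.7.** Fix $p\in(0,1)$ and $B<\infty$, and let $r\ge1$ be an integer. Let $K$ be a finite connected graph of tree excess $t\le Br$, in which every vertex other than $v$ has degree at least two. Then at most $2t$ vertices lie at distance $r$ from $v$. In bond percolation on $K$ with parameter $p$, the cluster of $v$ reaches distance $r$ with probability at most $2e^{-\omega r}$, where $\omega=\omega(p,B)>0$.

**Proof.** If $t=0$ then $K=\{v\}$, so assume $t\ge1$. In a breadth-first tree rooted at $v$, each leaf other than $v$ meets one of the $t$ remaining edges. So there are at most $2t$ such leaves, and hence at most $2t$ vertices at depth $r$.

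We have $\sum_{x\ne v}(\deg x-2)=2t-\deg v$. So at most $2t$ vertices other than $v$ have degree three or more. Cutting at these vertices and at $v$ divides the edges into at most $3t$ *segments*, whose interior vertices have degree two.

Let $Y$ be the number of edges with an endpoint in the cluster of $v$. Within its segment, such an edge either belongs to the run of open edges starting at one end, or is the first closed edge after that run. A segment therefore contributes at most $Z_1+Z_2$ to $Y$, where $\Pr(Z_j>i)\le p^i$. These pairs are independent for different segments.

Fix $\nu>0$ with $pe^{2\nu}<1$. By the Cauchy–Schwarz inequality, $\mathbb E e^{\nu(Z_1+Z_2)}\le C$ for some $C=C(p)$. Hence $\mathbb E e^{\nu Y}\le C^{3Br}$. For a large enough $A=A(p,B)$, this gives
$$\Pr(Y>Ar)\le e^{-r}.$$

Now explore the cluster of $v$ in rounds. In round $i\ge0$, examine all unexamined edges at the vertices whose distance from $v$ inside the cluster is $i$. In total, $Y$ edges are examined. Call a round *narrow* if it examines at most $2A$ edges. Whether a round is narrow is known before it starts. Given the past, a narrow round finds no open edge with probability at least $(1-p)^{2A}$.

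If the cluster reaches distance $r$, then each of the first $r$ rounds finds an open edge. If also $Y\le Ar$, then at least $r/2$ of these rounds are narrow. The probability of reaching distance $r$ is therefore at most
$$e^{-r}+\big(1-(1-p)^{2A}\big)^{r/2}.\qquad∎$$

**Lemma 2.8.** Assume the hypotheses of Theorem 1.6, let $n$ be large, and let $G\in\mathcal G_n(a,b,c)$. Then every vertex $v$ belongs to a set $\Lambda_v\subset B(v,R-1)$ such that
$$\sum_{u\in\partial\Lambda_v}I_{\Lambda_v}(v,u)\le\frac12.$$

**Proof.** We first bound the size of the sphere, as in [17, Proposition 2.7]. Walk down a breadth-first tree from $v$, choosing a uniform child at each step. Along a path to depth $R$, the numbers of choices sum to at most $c\log n-R+1$. By the inequality of arithmetic and geometric means, each vertex of $S(v,R)$ is reached with probability at least $(R/(c\log n-R+1))^R$. Hence
$$|S(v,R)|\le\min\Big\{n,\ \Big(\frac{c-a}a+o(1)\Big)^R\Big\}.$$
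By the assumption on $\beta$, there is a constant $\zeta>0$ such that
$$\theta^R|S(v,R)|\le e^{-2\zeta R}\tag{7}$$
for large $n$. Fix $\varepsilon\in(0,1/2)$ with $\theta^{-\varepsilon}\le e^\zeta$, and put $r=\lceil\varepsilon R\rceil$.

Let $K$ be the graph obtained from $B(v,R)$ by repeatedly deleting vertices of degree one other than $v$. It has tree excess $t(v,R)\le b\log n=O(r)$, so Lemma 2.7 applies to it. The ball consists of $K$ and pendant trees, each attached at one vertex of $K$. Let $\pi(x)$ be the vertex at which the pendant tree containing $x$ is attached, with $\pi(x)=x$ for $x\in K$. Self-avoiding paths of the ball between vertices of $K$ stay in $K$. In particular, distances from $v$ are the same in $K$ and in $G$.

Define
$$\Lambda_v=\{x\in B(v,R-1):\ \operatorname{dist}(v,\pi(x))<r\}.$$
Let $u\in\partial\Lambda_v$ be adjacent to $x\in\Lambda_v$. The edge $xu$ lies in $B(v,R)$, and there are two cases.

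*The edge is not in $K$.* Then $\pi(u)=\pi(x)$, and so $u\in S(v,R)$. The path from $u$ to $\pi(u)$ consists of at least $(1-\varepsilon)R$ edges, all of them bridges of the ball. Summing out the rest of $\Lambda_v$ leaves an Ising model with fields on this path.

The spins along the path form a Markov chain. Each of its steps contracts total variation distance by a factor of at most
$$\sup_z\tfrac12\big(\tanh(z+\beta)-\tanh(z-\beta)\big)=\theta.$$
Given $\sigma(\pi(u))$, the law of $\sigma(v)$ does not depend on $\sigma(u)$. Hence $I_{\Lambda_v}(v,u)\le\theta^{(1-\varepsilon)R}$. By (7), these vertices contribute at most $e^{-\zeta R}$ in total.

*The edge is in $K$.* Then $u\in K$ and $\operatorname{dist}(v,u)=r$. By Lemmas 2.6 and 2.7, there are at most $2b\log n$ such vertices, and each has $I_{\Lambda_v}(v,u)\le2e^{-\omega r}$.

The whole sum is therefore at most $e^{-\zeta R}+4be^{-\omega r}\log n=o(1)$. ∎

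### 2.6 Proof of Rapid Mixing

The last step is the argument of [18, Theorem 3], applied to the sets $\Lambda_v$ in place of balls.

**Proof of Theorem 1.6.** Consider the continuous time dynamics on $\Lambda_v$ with any fixed boundary condition. It is an independent factor of the dynamics for a model on $B(v,R)$. To see this, absorb the boundary spins into the fields, and set the interaction to zero on each edge not inside $\Lambda_v$.

Apply Proposition 1.2 with a breadth-first spanning tree of the ball. The relaxation time on $\Lambda_v$ is then at most $n^{4\beta(b+c)}$. The conditional measure also has $\log(1/P_{\min})=O(n^2)$. So at time
$$T=n^{3+4\beta(b+c)},$$
the dynamics on $\Lambda_v$ is within $n^{-2}$ of its stationary law, from every start.

Run $X^+$ and $X^-$ on $G$ in continuous time under the monotone coupling, and put
$$D_i=\max_v\Pr\big(X^+_{iT}(v)\ne X^-_{iT}(v)\big).$$
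Since $X^+\ge X^-$, the probability of a disagreement at $v$ is the difference between the two probabilities of a plus spin at $v$.

Fix $v$, and omit all updates outside $\Lambda_v$ between times $iT$ and $(i+1)T$. By the censoring inequality, this cannot decrease the difference at $v$ at time $(i+1)T$. Given its state at time $iT$, each censored chain ends within $n^{-2}$ of the Gibbs law on $\Lambda_v$ with the boundary condition it had at that time. Changing one boundary condition into the other, one spin at a time, gives
$$\Pr\big(X^+_{(i+1)T}(v)\ne X^-_{(i+1)T}(v)\big)\le\sum_{u\in\partial\Lambda_v}I_{\Lambda_v}(v,u)\Pr\big(X^+_{iT}(u)\ne X^-_{iT}(u)\big)+2n^{-2}.$$

By Lemma 2.8, $D_{i+1}\le D_i/2+2n^{-2}$. So $D_i\le5n^{-2}$ for $i=\lceil2\log_2n\rceil$, and the chains have met by time $iT$ with probability at least $1-5/n$. With probability $1-o(1)$, at most $2niT$ updates occur by that time. Hence $\tau_{mix}=O(nT\log n)$, as claimed. ∎
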